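# ORACLE INEQUALITIES FOR ORDER SELECTION IN AUTOREGRESSIVE PROCESSES: A COUNTEREXAMPLE AND A SHORT CORRECTED PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamila (2021) states an oracle inequality with leading constant one and remainder $2x\sigma^2/n$ for order selection in an AR($\infty$) process with the penalty $x\sigma^2m/n$, $x\ge4$. That theorem cannot be proved at full strength, because it is false: we give a Gaussian counterexample satisfying all its assumptions. We then prove a corrected inequality under weaker assumptions. With a remainder of order $1/n$, every leading constant above $x-1$ is admissible and none below $x-1$ is. We also recover the bias-variance bound of the same paper, with better constants. The proof rests on one Gaussian identity. It needs no mixing coefficients, no blocks and no restriction to an event where the empirical covariance matrix is well conditioned.

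**Key words:** Model selection, oracle inequality, autoregressive process, counterexample.

## 1 Introduction

Let $(X_t)_{t\in\mathbb Z}$ be the stationary solution of

$$X_t=\sum_{i\ge1}\theta_i^*X_{t-i}+\sigma\xi_t,\qquad \rho:=\sum_{i\ge1}|\theta_i^*|<1,\tag{1.1}$$

where the $\xi_t$ are i.i.d. with mean zero and variance one. Autoregressions of orders $m\le K_n$ are fitted by least squares, and an order $\widehat m$ is selected with the penalty $\operatorname{pen}(m)=x\sigma^2m/n$.

Write $\ell$ for the excess risk. The main result of Kamila [10, Theorem 3.1] asserts that, for $x\ge4$ and $K_n=C_K\log n$,

$$\ell(\widehat\theta_{\widehat m},\theta^*)\le\min_m\ell(\widehat\theta_m,\theta^*)+\frac{2x\sigma^2}{n}\tag{1.2}$$

with probability at least $1-c_0n^{-2}$. Asymptotic efficiency [10, Corollary 1] is deduced from it, as is the bound [10, Theorem 3.2]

$$\ell(\widehat\theta_{\widehat m},\theta^*)\le2\min_m\big\{\ell(\theta_m^*,\theta^*)+\operatorname{pen}(m)\big\}+\frac{2x\sigma^2}{n}.\tag{1.3}$$

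The proof of (1.2) ends by replacing $\min_m\{\ell(\widehat\theta_m,\theta^*)+2\operatorname{pen}(m)\}$ with $\min_m\ell(\widehat\theta_m,\theta^*)+2\operatorname{pen}(1)$, which is a lower bound for it. An earlier step applies fixed-model expectation bounds to the random order $\widehat m$. Our comments concern the version of [10] dated March 15, 2021; we have not consulted later versions.

The closest earlier work is that of Shibata [12] and Ing and Wei [8]. They showed that a weight $x$ targets the minimizer of the bias plus $(x-1)\sigma^2m/n$, and that $x\ne2$ can be inefficient; see [8, Corollary 1 and (3.13)]. Our counterexample uses this mechanism. Their examples have algebraically decaying bias and polynomially large orders, so they do not cover $K_n=C_K\log n$. Oracle inequalities for autoregression were obtained by Baraud, Comte and Viennet [1] under $\beta$-mixing. Jirak and Köstenberger [9] proved asymptotically sharp ones for AIC under general weak dependence. For Gaussian regression, see Kneip [11] and Birgé and Massart [4].

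This note makes three contributions.

(i) We disprove (1.2), and the efficiency deduced from it, for every $x\ge4$.

(ii) We give a short proof of a corrected inequality. It identifies $x-1$ as the infimum of the admissible leading constants, and it implies (1.3).

(iii) We show that the leading constant one survives for processes of finite order and, with a larger remainder, for $x=2$.

Section 2 sets up the problem and reduces it to a sequence model. Section 3 states the results, and Section 4 proves them.

## 2 Model Selection Approach and Preliminary Results

### 2.1 Model Selection Approach

We identify a model with its order. The collection $\mathcal M_n$ is a set of positive integers with largest element $K=K_n$. Put

$$f_\theta^t=\sum_i\theta_iX_{t-i},\qquad F_\theta=(f_\theta^1,\dots,f_\theta^n)^\top,\qquad X=(X_1,\dots,X_n)^\top.$$

As in [10, (2.14)], $\widehat\theta_m$ is the ordinary least squares estimator based on the first $m$ lags of the stationary process. The order $\widehat m$ minimizes over $\mathcal M_n$ the criterion

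$$\operatorname{crit}(m)=n^{-1}|X-F_{\widehat\theta_m}|^2+\operatorname{pen}(m).$$

The excess risk is the quantity given in [10, (2.3)] and used in the proofs there:

$$\ell(\widehat\theta,\theta^*)=n^{-1}\,\mathbb E|F_{\widehat\theta}-F_{\theta^*}|^2.\tag{2.1}$$

We take (2.1) as the definition. We do not claim that, for a data-dependent $\widehat\theta$, it equals the excess error at time $n+1$. The best deterministic parameter of order $m$ is denoted by $\theta_m^*$.

With this definition, both sides of (1.2) and (1.3) are deterministic. Thus "with probability at least $1-c_0n^{-2}$" means "whenever $n^2>c_0$". The counterexample will also cover the two usual random versions of the loss.

Besides $\rho<1$ and $|\theta_i^*|=O(i^{-8})$, the assumptions of [10] are the following:

- $X_t$ is sub-Gaussian;
- the lags are linearly independent, and the spectral density is bounded away from zero;
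- $K=C_K\log n$;
- $n=2s_nq_n$ for integers $s_n,q_n$, with $s_n$ at least a certain constant times $K^2\log n$.

We need only

$$\mathbf H:\qquad \rho<1,\qquad|\theta_i^*|=O(i^{-8}),\qquad\mathbb E\xi_0^{16}<\infty,\qquad K=\lfloor C_K\log n\rfloor\ge1.$$

This is weaker, since (1.1) gives $\sigma\|\xi_0\|_{16}\le2\|X_0\|_{16}$.

### 2.2 Notations

- $|\cdot|$ is the Euclidean norm, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.
- $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ are the operator and Frobenius norms.
- For $u\in\mathbb R^K$, we write $u_{\le k}=(u_j)_{j\le k}$ and $u_{>k}=(u_j)_{k<j\le K}$.
- $C$ is a constant that may change between occurrences. It depends only on $\theta^*$, $C_K$ and the law of $\xi_0$.

By scaling, we take $\sigma=1$ in Section 2.3 and in all proofs.

### 2.3 Preliminary Results

We orthonormalize the lags twice, in the sample and in $L^2$.

**In the sample.** Apply the Gram–Schmidt procedure to the vectors $(X_{t-j})_{1\le t\le n}$, $j=1,\dots,K$. Let $Q$ be the $n\times K$ matrix of the resulting vectors, with a zero column whenever a lag is a linear combination of the preceding ones. Put

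$$F=F_{\theta^*},\qquad\xi=(\xi_1,\dots,\xi_n)^\top,\qquad\mu=Q^\top F,\qquad\eta=Q^\top\xi,\qquad L_m=|F_{\widehat\theta_m}-F|^2.$$

The fit $F_{\widehat\theta_m}$ is the projection of $X=F+\xi$ on the first $m$ columns of $Q$. Therefore

$$L_m=|F|^2-|\mu_{\le m}|^2+|\eta_{\le m}|^2,\qquad n\operatorname{crit}(m)=|X|^2-|(\mu+\eta)_{\le m}|^2+xm.\tag{2.2}$$

**In $L^2$.** The modulus of $1-\sum_j\theta_j^*e^{ij\omega}$ lies between $1-\rho$ and $1+\rho$. By Parseval's identity, every summable sequence $u$ satisfies

$$\frac{|u|}{1+\rho}\le\Big\|\sum_iu_iX_{t-i}\Big\|_2\le\frac{|u|}{1-\rho}.\tag{2.3}$$

Let $W_t=(W_{t,1},\dots,W_{t,K})^\top$ be the Gram–Schmidt orthonormalization of $X_{t-1},\dots,X_{t-K}$ in $L^2$. The number $\mathbb E[X_{t-j}W_{t,j}]$ is the distance from $X_{t-j}$ to the span of the preceding lags, so

$$\mathbb E[X_{t-j}W_{t,j}]\ge(1+\rho)^{-1}.\tag{2.4}$$

Let $A$ be the matrix with rows $W_t^\top/\sqrt n$, $1\le t\le n$, and put

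$$b=\sqrt n\,\mathbb E[f_{\theta^*}^tW_t],\qquad r_t=f_{\theta^*}^t-W_t^\top b/\sqrt n,\qquad R=Q^\top A.$$

Then $R$ is upper triangular with nonnegative diagonal. With $r=(r_1,\dots,r_n)^\top$, we have

$$A=QR,\qquad R^\top R=A^\top A,\qquad\mu=Rb+Q^\top r.\tag{2.5}$$

The next result lets us replace $\mu$ by the deterministic vector $b$, and $\eta$ by Gaussian noise.

**Proposition 1.** *Under $\mathbf H$, the process can be realized together with a vector $g\sim\mathcal N(0,I_K)$ so that, for every random index $k\in\{0,\dots,K\}$,*

$$\sqrt n\,\big\|\|R-I\|_{\rm op}\big\|_8+\|\eta\|_4+\|\mu-b\|_4\le CK^2,\tag{2.6}$$

$$\|\eta-g\|_2+\|(\mu-b)_{>k}\|_2\le CK^{-4}+CK^2n^{-1/2}\|b_{>k}\|_4.\tag{2.7}$$

Taking $k=K$ gives $\|\eta-g\|_2\le CK^{-4}$. Hence

$$\big|\mathbb E|\eta_{\le m}|^2-m\big|\le CK^{-3}\qquad(m\le K).\tag{2.8}$$

## 3 Oracle Inequalities for the Selected Order

We begin with the counterexample.

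**Theorem 3.1.** *Let $x\ge4$ and $1<c<x-1$. There are a Gaussian process (1.1), with $\sigma=1$, and an infinite set of sample sizes along which all the assumptions of [10] hold, with $K=\log_2n$ and $\mathcal M_n=\{1,\dots,K\}$, and*

$$\ell(\widehat\theta_{\widehat m},\theta^*)\ge c\,\frac Kn,\qquad\ell(\widehat\theta_K,\theta^*)=(1+o(1))\frac Kn.$$

*Both statements hold with probability tending to one if $\ell$ is replaced by the empirical loss $n^{-1}|F_{\widehat\theta}-F|^2$, or by $\widetilde\ell(\widehat\theta)$, where $\widetilde\ell(\theta)=\mathbb E(f_\theta^1-f_{\theta^*}^1)^2$.*

Thus (1.2) and asymptotic efficiency both fail, whatever the value of $c_0$. The inequality stays false with any leading constant below $x-1$ and any remainder that is $o(\log n/n)$.

Here is the corrected result. Put

$$\pi(m)=(x-2)(m-1)+\sqrt{8(x+1)(m-1)}.$$

**Theorem 3.2.** *Under $\mathbf H$, for every $x\ge4$,*

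$$\ell(\widehat\theta_{\widehat m},\theta^*)\le\min_{m\in\mathcal M_n}\Big\{\ell(\widehat\theta_m,\theta^*)+\frac{\sigma^2}{n}\pi(m)\Big\}+\frac{\sigma^2}{n}\Big(6+\frac{Cx}{K^2}\Big).\tag{3.1}$$

**Corollary 1.** *Under $\mathbf H$, there is an $n_0$, depending only on $\theta^*$, $C_K$ and the law of $\xi_0$, such that for all $n\ge n_0$, $x\ge4$ and $\varepsilon>0$,*

$$\ell(\widehat\theta_{\widehat m},\theta^*)\le(x-1+\varepsilon)\min_{m\in\mathcal M_n}\ell(\widehat\theta_m,\theta^*)+\Big(2x+\frac{2(x+1)}{\varepsilon}\Big)\frac{\sigma^2}{n},\tag{3.2}$$

$$\ell(\widehat\theta_{\widehat m},\theta^*)\le\min_{m\in\mathcal M_n}\big\{\ell(\widehat\theta_m,\theta^*)+2\operatorname{pen}(m)\big\},\tag{3.3}$$

$$\ell(\widehat\theta_{\widehat m},\theta^*)\le\min_{m\in\mathcal M_n}\big\{\ell(\theta_m^*,\theta^*)+2\operatorname{pen}(m)\big\}+\frac{3\sigma^2}{n},\tag{3.4}$$

$$\ell(\widehat\theta_{\widehat m},\theta^*)\le\min_{m\in\mathcal M_n}\big\{\ell(\theta_m^*,\theta^*)+\operatorname{pen}(m)\big\}+\frac{4x\sigma^2}{n}.\tag{3.5}$$

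These bounds relate to [10] as follows.

- By Theorem 3.1, the number $x-1$ in (3.2) cannot be lowered. We do not settle the endpoint $\varepsilon=0$.
- Inequality (3.3) is the one asserted in [10] just before the invalid last step.
- Inequality (3.4) implies (1.3), with $c_0=n_0^2$ in place of the constant given in [10].
- Inequality (3.5) is the bias-variance bound sought in [10, (2.8)], with leading constant exactly one.

The unpenalized oracle can still be matched with constant one in two situations.

**Proposition 2.** *Assume $\mathbf H$.*

1. *If $\theta^*$ has finitely many nonzero entries and $x\ge4$ is fixed, then (1.2) holds for all large $n$.*
2. *If $x=2$, then for all large $n$,*
$$\ell(\widehat\theta_{\widehat m},\theta^*)\le\min_{m\in\mathcal M_n}\ell(\widehat\theta_m,\theta^*)+\frac{12\sigma^2\sqrt K}{n}.$$

## 4 Proofs

No result of [10] is used. Beyond standard martingale theory, we quote only Burkholder's inequality and Skorokhod's embedding, both stated in Section 4.6.

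### 4.1 Proof of Theorem 3.1

The idea is to place at lag $K$ a coefficient that is worth estimating but too small to pay its penalty.

Fix $a\in(c,x-1)$ and an integer $k_1\ge2$, and let $k_{i+1}=k_i^2$. Take standard Gaussian noise and

$$\theta_j^*=\sqrt{aj2^{-j}}\quad\text{if }j\in\{k_1,k_2,\dots\},\qquad\theta_j^*=0\quad\text{otherwise}.$$

Choose $k_1$ so large that $\rho<1$ and

$$c<\frac{a}{(1+\rho)^2},\qquad\frac{a}{(1-\rho)^2}<x-1.\tag{4.1}$$

We let $i\to\infty$, with $K=k_i$, $n=2^K$ and $k=k_{i-1}=\sqrt K$.

The coefficients decay exponentially. The process is Gaussian with spectral density bounded away from zero, so its lags are linearly independent. For $s_n$ we may take a power of two of order $\sqrt n/\log n$. All the assumptions of [10] therefore hold for large $i$.

The tail $T_t=\sum_{j>K}\theta_j^*X_{t-j}$ starts at lag $K^2$, so $\sqrt n\|T_0\|_2\to0$. Up to a combination of the first $k$ lags, $f_{\theta^*}^t$ equals $\sqrt{aK/n}\,X_{t-K}+T_t$. Bessel's inequality, (2.3) and (2.4) give

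$$|b_{>k}|\le\frac{\sqrt{aK}}{1-\rho}+o(1),\qquad b_K\ge\frac{\sqrt{aK}}{1+\rho}-o(1).$$

By (2.7), both $(\mu-b)_{>k}$ and $\eta-g$ tend to zero in $L^2$. By Chebyshev's inequality,

$$|(\mu+\eta)_{>k}|^2=|b_{>k}|^2+K+o_{\mathbb P}(K).$$

In view of (4.1), this is less than $x(K-k)$ with probability tending to one. On that event, (2.2) gives $\operatorname{crit}(k)<\operatorname{crit}(K)$. Hence $\widehat m<K$ and

$$L_{\widehat m}\ge\mu_K^2\ge\Big(\frac{a}{(1+\rho)^2}-o_{\mathbb P}(1)\Big)K.$$

On the other hand, $0\le L_K-|\eta|^2\le\sum_{t=1}^nT_t^2$, so $L_K/K\to1$ in $L^1$. This proves the statements for the empirical loss. Since $L_{\widehat m}\ge0$, it also proves them for its expectation.

Finally, when $\widehat m<K$, (2.3) gives $n\widetilde\ell(\widehat\theta_{\widehat m})\ge aK/(1+\rho)^2$. By (2.6), $\|R-I\|_{\rm op}\to0$ in probability. When $R$ is invertible, (2.5) gives $F_{\widehat\theta_K}=A\widehat b$ with $\widehat b-b=R^{-1}(\eta+Q^\top r)$. Since $\mathbb E|r|^2\le n\|T_0\|_2^2\to0$,

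$$n\widetilde\ell(\widehat\theta_K)=|\widehat b-b|^2+\mathbb E|r|^2=(1+o_{\mathbb P}(1))K.\qquad\blacksquare$$

### 4.2 Proof of Theorem 3.2

Viewing nested selection as a random walk problem is classical; see Woodroofe [14] and, for risk bounds, Cavalier and Golubev [6]. Here we combine the loss and the criterion so that the exponential moment of a step does not depend on the signal.

Let $m\in\mathcal M_n$ minimize $\mathbb EL_m+\pi(m)$. For $u,v\in\mathbb R^K$, put

$$D_j^\lambda(u,v)=v_j^2-u_j^2+\lambda\big((u_j+v_j)^2-x\big).$$

**Step 1: two random walks.** By (2.2), $L_l-\lambda n\operatorname{crit}(l)$ equals $\sum_{j\le l}D_j^\lambda(\mu,\eta)$ plus a term that does not depend on $l$. Since $\operatorname{crit}(\widehat m)\le\operatorname{crit}(m)$, for any $\alpha,\beta\in(0,2]$ we have

$$L_{\widehat m}-L_m\le\sum_{m<j\le\widehat m}D_j^\alpha(\mu,\eta)-\sum_{\widehat m<j\le m}D_j^\beta(\mu,\eta).$$

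At most one of the two sums is nonempty.

Let $k=\min(m,\widehat m)$ and $z=|(\mu-b)_{>k}|+|\eta-g|$. Up to an additive constant, each $D_j^\lambda$ is a quadratic form in $(u_j,v_j)$ with bounded coefficients. By the Cauchy–Schwarz inequality, replacing $(\mu,\eta)$ by $(b,g)$ costs at most $\mathcal E=Cz(z+|b_{>k}|+|g|)$. Thus

$$L_{\widehat m}-L_m\le M_+\mathbf 1_{\{\widehat m>m\}}+M_-\mathbf 1_{\{\widehat m<m\}}+\mathcal E,\tag{4.2}$$

where

$$M_+=\max_{m\le l\le K}\sum_{m<j\le l}D_j^\alpha(b,g),\qquad M_-=\max_{1\le l\le m}\sum_{l<j\le m}\big(-D_j^\beta(b,g)\big).$$

**Step 2: a Gaussian identity.** With $y=b_j+g_j$,

$$(1-\lambda)(g_j^2-b_j^2+\lambda y^2)=(y-b_j)^2-(\lambda y-b_j)^2.$$

Integrating against the density of $y$ gives, for every $\lambda>0$ and whatever the value of $b_j$,

$$\mathbb E\exp\Big(\frac{1-\lambda}{2}D_j^\lambda(b,g)\Big)=\frac1\lambda\,e^{-\lambda(1-\lambda)x/2}.\tag{4.3}$$

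Take $\alpha=2/3$. Then $\mathbb Ee^{D_j^\alpha/6}\le\frac32e^{-4/9}<1$, and the maximal inequality of Lemma 1 gives $\mathbb EM_+\le6$.

If $m=1$, then $M_-=0$. Otherwise take $\beta=1+2s$ with $s=(2(x+1)(m-1))^{-1/2}\le1/2$. By (4.3) and the bound $\log(1+2s)\ge2s-2s^2$,

$$\log\mathbb Ee^{-sD_j^\beta}\le s\big(x-2+2s(x+1)\big).$$

Applying Lemma 1 to the indices $j=m,m-1,\dots,2$ gives

$$\mathbb EM_-\le\big(x-2+2s(x+1)\big)(m-1)+1/s=\pi(m).$$

**Step 3: the error term.** We compare both $\widehat m$ and $m$ with the largest model. By (2.2) and the definitions of these two orders,

$$|(\mu+\eta)_{>\widehat m}|^2\le xK,\qquad\mathbb E|\mu_{>m}|^2\le\pi(K)+\mathbb E|\eta|^2.$$

Since $|b_{>m}|\le\|\mu_{>m}\|_2+\|\mu-b\|_2$, it follows from (2.6) that

$$\|\mu_{>\widehat m}\|_4+\|b_{>\widehat m}\|_4+|b_{>m}|\le C\sqrt x\,K^2.\tag{4.4}$$

So $\|b_{>k}\|_4\le C\sqrt xK^2$. As $K^8\le C\sqrt n$, (2.7) gives $\|z\|_2\le C\sqrt xK^{-4}$. Hence $\mathbb E\mathcal E\le CxK^{-2}$. Taking expectations in (4.2) proves (3.1). $\blacksquare$

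### 4.3 Proof of Corollary 1

Choose $n_0$ so that, for $n\ge n_0$, we have $CK^{-2}\le1/4$ in (3.1) and the right side of (2.8) is at most one. Since $6+x/4\le2x-1$, every $m\in\mathcal M_n$ satisfies

$$\mathbb EL_{\widehat m}\le\mathbb EL_m+\pi(m)+2x-1.$$

Write $d=m-1$. In (2.2), $|F|^2-|\mu_{\le m}|^2$ is the squared distance from $F$ to the span of the first $m$ lags. It therefore lies between $0$ and $|F-F_{\theta_m^*}|^2$. By (2.8) and the arithmetic-geometric mean inequality,

$$d\le\mathbb EL_m\le n\ell(\theta_m^*,\theta^*)+d+2,\qquad\pi(m)\le(x-2+\varepsilon)d+\frac{2(x+1)}{\varepsilon}.$$

The bound $d\le\mathbb EL_m$ gives (3.2). The upper bound on $\mathbb EL_m$ gives (3.4) with $\varepsilon=x+1$, and (3.5) with $\varepsilon=1$. Finally, $\pi(m)\le2xd+1$: this is trivial for $d=0$ and follows from the choice $\varepsilon=x+1$ otherwise. This gives (3.3). $\blacksquare$

### 4.4 Proof of Proposition 2

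Let $m$ minimize $\mathbb EL_m$ over $\mathcal M_n$. Steps 1 and 3 of Section 4.2 and the bound $\mathbb EM_-\le\pi(m)$ remain valid for this $m$ and every $x\ge2$.

*Part 1.* It suffices to prove that $\mathbb E[(L_{\widehat m}-L_m)\mathbf 1_{\{\widehat m<m\}}]\le o(1)$. Indeed, (4.2) then gives $\mathbb EL_{\widehat m}-\mathbb EL_m\le6+o(1)$, and $6<2x$.

If $\theta^*=0$, then $L_l$ is nondecreasing in $l$, so we may take $m=\min\mathcal M_n$ and there is nothing to prove. Otherwise let $p$ be the true order, and take $n$ so large that $K\ge p$. By (2.4), $|b_p|\ge\sqrt n|\theta_p^*|/2$.

For $l<p$, we have $\mathbb EL_l\ge\mathbb E\mu_p^2$, which is of order $n$ by (2.6). For $l\ge p$, the loss $L_l=|\eta_{\le l}|^2$ is nondecreasing in $l$ and has mean $O(K)$. For large $n$ we may therefore take $m$ to be the least element of $\mathcal M_n$ with $m\ge p$.

On $\{\widehat m<m\}$ we then have $|b_{>\widehat m}|\ge|b_p|$ and $L_{\widehat m}-L_m\le|\mu_{>\widehat m}|^2$. By (4.4) and Markov's inequality, this event has probability $O(K^8/n^2)$. By (4.4) and the Cauchy–Schwarz inequality, its contribution is at most $O(K^8/n)$.

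*Part 2.* Take $\alpha=1-2s$ with $s=1/(4\sqrt K)$. For $x=2$, (4.3) gives

$$\log\mathbb Ee^{sD_j^\alpha}=-\log(1-2s)-2s(1-2s)\le8s^2.$$

By Lemma 1, $\mathbb EM_+\le8sK+1/s=6\sqrt K$. Also $\mathbb EM_-\le\pi(m)\le5\sqrt K$ and $\mathbb E\mathcal E\to0$. The result follows from (4.2). $\blacksquare$

### 4.5 Proof of Proposition 1

For a linear process $U_t=\sum_{i\ge0}u_i\xi_{t-i}$, write $[U]=\sum_i|u_i|$. Inverting (1.1) by a geometric series gives $[X]\le(1-\rho)^{-1}$. By (2.3), the coefficients of $W_{t,j}$ on the lags have Euclidean norm at most 2, so $[W_{\cdot,j}]\le C\sqrt K$.

The tail $T_t=\sum_{i>K}\theta_i^*X_{t-i}$ satisfies $[T]\le CK^{-7}$, and

$$r_t=T_t-\sum_j\mathbb E[T_tW_{t,j}]W_{t,j}.$$

By Bessel's inequality, $\sum_j|\mathbb E[T_tW_{t,j}]|\le\sqrt K\|T_0\|_2$. Hence $[r]\le CK^{-6}$.

Put $\delta=\|R-I\|_{\rm op}$. Lemma 3, followed by Lemma 2 applied to each entry of $A^\top A-I$, gives

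$$\|\delta\|_8\le5\big\|\|A^\top A-I\|_{\rm F}\big\|_8\le CK^2n^{-1/2}.\tag{4.5}$$

Let $U$ be $\xi$ or $r$. In both cases $\mathbb E[U_tW_t]=0$, so Lemma 2 gives $\|A^\top U\|_4\le CK[U]$. Since $A^\top U=R^\top Q^\top U$,

$$|Q^\top U-A^\top U|\le\delta|Q^\top U|\le\delta|U|.\tag{4.6}$$

Using $\|U\|_8\le C\sqrt n[U]$ and Hölder's inequality, we obtain $\|Q^\top U\|_4\le CK^2[U]$. That is,

$$\|\eta\|_4\le CK^2,\qquad\|Q^\top r\|_4\le CK^{-4}.$$

The first inequality in (4.6) now gives $\|\eta-A^\top\xi\|_2\le CK^4n^{-1/2}$. Together with Lemma 4 and $K=O(\log n)$, this yields $\|\eta-g\|_2\le CK^{-4}$.

Finally, $R-I$ is upper triangular. So (2.5) implies, simultaneously for all $k$,

$$|(\mu-b)_{>k}|\le\delta|b_{>k}|+|Q^\top r|.$$

Hölder's inequality gives (2.7). Taking $k=0$ and using $|b|\le C\sqrt n$ completes the proof of (2.6). $\blacksquare$

### 4.6 Technical Lemmas

**Lemma 1.** *Let $Y_1,\dots,Y_d$ be independent, with $\mathbb Ee^{sY_j}\le e^{sa}$ for some $s>0$ and $a\ge0$. Then*

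$$\mathbb E\max_{0\le l\le d}\sum_{j\le l}Y_j\le ad+1/s.$$

*Proof.* The process $\exp\big(s\sum_{j\le l}(Y_j-a)\big)$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, $\mathbb P\big(\max_l\sum_{j\le l}(Y_j-a)\ge t\big)\le e^{-st}$. Integrate over $t>0$. $\blacksquare$

**Lemma 2.** *If $\mathbb E\xi_0^{16}<\infty$, then any two linear processes $U,V$ satisfy*

$$\Big\|\sum_{t=1}^n\big(U_tV_t-\mathbb E[U_tV_t]\big)\Big\|_8\le C\sqrt n\,[U][V].$$

*Proof.* For fixed $i,j$, the variables $d_t=\xi_{t-i}\xi_{t-j}-\mathbf 1_{\{i=j\}}$ are martingale differences with $\|d_t\|_8\le C$. Burkholder's inequality [5], in the form $\|\sum_td_t\|_8\le C(\sum_t\|d_t\|_8^2)^{1/2}$, bounds their sum by $C\sqrt n$ in $L^8$. Multiply by $|u_iv_j|$ and sum over $i,j$. $\blacksquare$

The next lemma is a crude form of the known perturbation bounds for Cholesky factors; see Sun [13].

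**Lemma 3.** *If $R$ is upper triangular with nonnegative diagonal, then $\|R-I\|_{\rm op}\le5\Delta$, where $\Delta=\|R^\top R-I\|_{\rm F}$.*

*Proof.* If $\Delta>1/2$, then $\|R-I\|_{\rm op}\le1+\sqrt{1+\Delta}\le5\Delta$.

Otherwise $R$ is invertible, with $\|R^{-1}\|_{\rm op}\le\sqrt2$. The matrix $R^{-\top}$ is lower triangular with diagonal entries $1/R_{jj}$, and $|t-1|\le|t-1/t|$ for $t>0$. Comparing entries, we get

$$\|R-I\|_{\rm F}\le\|R-R^{-\top}\|_{\rm F}=\|R^{-\top}(R^\top R-I)\|_{\rm F}\le\sqrt2\,\Delta.\qquad\blacksquare$$

The last lemma combines two known devices. One is coupling through a martingale embedding, as in Eldan, Mikulincer and Zhai [7]. The other is to stop a martingale and complete its covariance with a Gaussian increment, as in Belloni and Oliveira [2].

**Lemma 4.** *Under $\mathbf H$, the process can be realized together with $g\sim\mathcal N(0,I_K)$ so that $\mathbb E|A^\top\xi-g|^2\le CK^3n^{-1/4}$.*

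*Proof.* Skorokhod's theorem [3, Theorem 37.6] provides a stopping time $\tau$ of a Brownian motion $B$ such that $B_\tau$ has the law of $\xi_0$, $\mathbb E\tau=1$ and $\mathbb E\tau^2\le4\mathbb E\xi_0^4$.

Take $B$ independent of $(\xi_t)_{t\le0}$, and include these variables in the initial $\sigma$-field. By the strong Markov property, we can realize $\xi_t=B_{S_t}-B_{S_{t-1}}$ for $t\ge1$, with stopping times $0=S_0\le S_1\le\cdots$. Each pair $(\xi_t,\tau_t)$, where $\tau_t=S_t-S_{t-1}$, is a copy of $(B_\tau,\tau)$ independent of the past at time $S_{t-1}$. The vector $W_t$ is measurable with respect to that past.

Let $N$ be the stochastic integral against $B$ of the process equal to $W_t/\sqrt n$ on $(S_{t-1},S_t]$ for $t\le n$, and to zero afterwards. It is a continuous martingale, bounded in $L^2$, with $N_\infty=A^\top\xi$. Its matrix bracket $\Gamma$ satisfies $\mathbb E\Gamma_\infty=I$ and

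$$\Gamma_\infty-A^\top A=\frac1n\sum_{t=1}^n(\tau_t-1)W_tW_t^\top.$$

The summands are orthogonal in $L^2$, and $\mathbb E|W_t|^4\le CK^4$. Together with (4.5), this gives

$$\mathbb E\|\Gamma_\infty-I\|_{\rm F}^2\le CK^4/n,\qquad\text{and hence}\qquad\|\operatorname{tr}\Gamma_\infty\|_2\le CK.$$

Put $h=n^{-1/4}$ and $\kappa=\inf\{u:\|\Gamma_u\|_{\rm op}\ge1+h\}$, with $\inf\emptyset=\infty$. Chebyshev's inequality gives $\mathbb P(\kappa<\infty)\le CK^4n^{-1/2}$. Therefore

$$w:=\mathbb E|N_\infty-N_\kappa|^2=\mathbb E\operatorname{tr}(\Gamma_\infty-\Gamma_\kappa)\le\|\operatorname{tr}\Gamma_\infty\|_2\,\mathbb P(\kappa<\infty)^{1/2}\le CK^3n^{-1/4}.$$

By continuity, $(1+h)I-\Gamma_\kappa$ is positive semidefinite. Take an independent $g'\sim\mathcal N(0,I_K)$ and define $g$ by

$$\sqrt{1+h}\;g=N_\kappa+\big((1+h)I-\Gamma_\kappa\big)^{1/2}g'.$$

For $v\in\mathbb R^K$, the local martingale $\exp(iv^\top N+\frac12v^\top\Gamma v)$ is bounded up to time $\kappa$, so its value at $\kappa$ has mean one. Integrating first over $g'$, we find

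$$\mathbb E\exp\big(i\sqrt{1+h}\,v^\top g\big)=e^{-(1+h)|v|^2/2}.$$

Thus $g$ is standard Gaussian. Moreover,

$$\mathbb E\big|\sqrt{1+h}\,g-N_\kappa\big|^2=(1+h)K-\mathbb E\operatorname{tr}\Gamma_\kappa=hK+w.$$

The triangle inequality gives $\|A^\top\xi-g\|_2\le\sqrt w+\sqrt{hK+w}+h\sqrt K$, which proves the lemma. $\blacksquare$
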